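# Tight PAC-Bayesian generalization bounds for layered quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A useful generalization guarantee for a quantum model should depend on the circuit that training produces. Rodriguez-Grasa et al. recently gave such guarantees for layered quantum channels, in terms of the norms of the learned layers. Their bounds can grow exponentially with the depth, and they contain a sparsity factor that is typically exponential in the number of qubits. We show that both can be removed. We assign a PAC-Bayesian complexity to each layer and prove that the complexity of the circuit is at most the sum of these numbers, each discounted by the contraction of the later layers. The result covers arbitrary priors and data re-uploading, and has no logarithmic factor in the sample size, depth or number of classes. It improves the order of the earlier bounds in all three of their channel representations. For $L$ layers on $n$ qubits whose process matrices have bounded entrywise 1-norm, the generalization gap at margin $\gamma$ from $N$ samples is $O(L\sqrt n/(\gamma\sqrt N))$. We prove matching lower bounds for this rate and for the general discounted sum.

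## I. Introduction

How much data a quantum model needs is a basic question of *quantum machine learning* (QML). The first answers counted trainable gates [2] or measured the information in the encoded data [3]. Such quantities are fixed before training. Quantum models can fit random labels [4], so these quantities cannot distinguish a trained circuit that has learned from one that has memorized.

Several works therefore use properties of the learned circuit. Bu et al. [5] bound the Rademacher complexity of encoding-first circuits by norms of Pauli transfer matrices, which multiply across layers. Hur and Park [6] give a margin bound in terms of the distance of one unitary from a reference. Ryu, Hur and Park [7] extend it to trainable encodings, whose layers are charged by their parameter count. Xu et al. [8] study quantum policies through a Fisher log-determinant.

The closest work is that of Rodriguez-Grasa, Caro, Eisert, Gil-Fuster, Schreiber and Bravo-Prieto [1]. They adapt the perturbation method of Ref. [9] to circuits of $L$ arbitrary channels. Layer $j$ is described by a matrix $W_j$ with $\xi_j$ nonzero entries. Up to an additive logarithmic term, their bound on the generalization gap is $O(\sqrt{S}/(\gamma\sqrt N))$, where

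$$
S=\beta^2\,\xi_{\max}\ln\Big(\sum_{j}2^{\xi_j}\Big)\sum_{j}\|W_j\|_F^2,
\qquad
\beta=\sum_{j=1}^L\mu_j\prod_{\ell>j}\mu_\ell\|W_\ell\|_{1,1}.
\tag{1}
$$

The $\mu_j$ are normalization factors defined below. To our knowledge, this is the best existing norm-based bound for general layered channels with re-uploading.

In this work we replace $\sqrt S$ by

$$
\Gamma=\sum_{j=1}^L c_j\prod_{\ell>j}\eta_\ell .
$$

Here $\eta_\ell\le1$ is the trace-norm contraction coefficient of layer $\ell$, and $c_j$ is a PAC-Bayesian complexity of layer $j$ alone. Norms of different layers now add. For explicit unitary circuits, $\sqrt S=\Omega(4^n1.5^L)$ while $\Gamma=O(L\sqrt n)$. We also show that $\Gamma$ is optimal up to a constant.

The proof replaces each layer by an average of random linear maps with the correct mean. Such averages go back to Maurey [10], and they appear in PAC-Bayesian bounds for voting classifiers [11]. Unbiased random descriptions of deep networks, and the variance of their products, were studied by Daniely and Granot [12]. Sampling a circuit layer by layer is familiar from quasiprobability simulation [13]. We also use the link between relative entropy and Rademacher complexity [14], and a telescoping sum in the spirit of multilevel Monte Carlo [15]. The new step is a single prior that accommodates all learned norms and contraction coefficients at a constant-factor cost.

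## II. Preliminaries

This section fixes the model, recalls the representations of Ref. [1], and collects two statistical tools.

### A. Learning setup

A model is a tuple $\phi=(\phi_1,\dots,\phi_L)$ of trainable channels between finite-dimensional systems. Its output on input $x$ is

$$
f_\phi(x)=\mathcal M^x\phi_L\mathcal E^x_L\cdots\phi_1\mathcal E^x_1(\rho_0)\in\mathbb R^K .
$$

The state $\rho_0$, the encoding channels $\mathcal E_j^x$ and the $K$-outcome measurements $\mathcal M^x$ are fixed, and they depend measurably on $x$. The model is *encoding-first* if $\mathcal E_j^x$ is the identity for $j>1$ and the measurement does not depend on $x$. For Hermitian $X$ we have $\|\mathcal M^xX\|_2\le\|\mathcal M^xX\|_1\le\|X\|_1$, where the last norm is the trace norm.

The margin of $f$ on an example $(x,y)$ is $f(x)[y]-\max_{k\ne y}f(x)[k]$. We write $L_\gamma(f)$ for the probability that the margin is at most $\gamma$. We write $\hat L_\gamma(f)$ for the corresponding frequency in $N$ i.i.d. examples.

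### B. Representations of quantum channels

Let $\tau_j$ be the maximally mixed output state of layer $j$, and put $\tau_0=\rho_0$. We measure each layer against the depolarizing channel $\phi_{\rm DEP}(X)=\operatorname{Tr}(X)\tau_j$, and define

$$
\Delta_j=\phi_j-\phi_{\rm DEP},\qquad
\eta_j=\sup_{X=X^\dagger\neq0,\ \operatorname{Tr}X=0}\frac{\|\phi_j(X)\|_1}{\|X\|_1}\le 1,\qquad
p_j=\prod_{\ell>j}\eta_\ell .
$$

The map $\Delta_j$ has traceless outputs and agrees with $\phi_j$ on traceless inputs. Ref. [1] uses three coordinate systems for it. Below, $\sigma_A$ denotes a Pauli string.

1. *Process matrix (PM).* Here $\Delta_j(X)=\sum_{A,B}W_j(A,B)\,\sigma_AX\sigma_B$, and we set $\mu_j=1$.
2. *Pauli transfer matrix (PTM).* Here $\Delta_j(X)=\mu_j\sum_{A,B}W_j(A,B)\operatorname{Tr}(\sigma_BX)\,\sigma_A/d^{(j)}_{\rm out}$, with $\mu_j=(d^{(j)}_{\rm out}/d^{(j)}_{\rm in})^{1/2}$.
3. *Equivariant channels.* The unnormalized Choi operator of $\Delta_j$ is $\bigoplus_\lambda\mathbb I_{d_\lambda}\otimes W_{j,\lambda}$ in a fixed basis, where $W_{j,\lambda}$ has size $m_{j,\lambda}\times m_{j,\lambda}$. We put $\Xi_j=\sum_\lambda m_{j,\lambda}^2$ and $d_{\max}=\max_\lambda d_\lambda$. The trace and Frobenius norms of this Choi operator are written $\|W_j\|_{{\rm eq},1}$ and $\|W_j\|_{{\rm eq},F}$.

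In the first two cases, the triangle inequality gives $\eta_j\le\mu_j\|W_j\|_{1,1}$, where $\|\cdot\|_{1,1}$ is the sum of the absolute values of the entries. A map $G$ with Choi operator $J$ satisfies $\|G(X)\|_1\le\|J\|_1\|X\|_1$. In the third case this gives $\eta_j\le\|W_j\|_{{\rm eq},1}$.

### C. PAC-Bayesian framework

Given inputs $x_1,\dots,x_N$, we identify a predictor with its array of values in $\mathbb R^{N\times K}$. Let $\epsilon$ be uniform on $\{\pm1\}^{N\times K}$.

**Lemma 1 (Margin bound [16, 17]).** *Suppose $\mathbb E_\epsilon\sup_{f\in\mathcal F}\langle\epsilon,f\rangle\le R\sqrt N$ for all inputs. Fix $\theta\ge0$ and $\gamma>0$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$
L_\theta(f)\le\hat L_{\theta+\gamma}(f)+\frac{4R}{\gamma\sqrt N}+\sqrt{\frac{\ln(1/\delta)}{2N}} .
$$

*Proof.* For a class of $[0,1]$-valued losses $g$, with probability at least $1-\delta$ every mean exceeds its empirical mean by at most $\frac2N\mathbb E\sup_g\sum_i\epsilon_ig(x_i,y_i)+\sqrt{\ln(1/\delta)/(2N)}$ [16, Theorem 3.3]. Maurer's inequality [17] states that

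$$
\mathbb E\sup_f\sum_i\epsilon_ih_i(f(x_i))\le\sqrt2\,\Lambda_0\,\mathbb E\sup_f\langle\epsilon,f\rangle
$$

whenever the $h_i$ are $\Lambda_0$-Lipschitz in the Euclidean norm. Apply both facts to the ramp loss that falls from $1$ at margin $\theta$ to $0$ at margin $\theta+\gamma$. It has $\Lambda_0=\sqrt2/\gamma$. ∎

The next lemma is a self-normalized form of the usual change of measure. It needs only a second moment.

**Lemma 2 (Change of measure).** *Let $\omega\mapsto g_\omega\in\mathbb R^{N\times K}$ be measurable, and let $\mathsf P$ be a distribution of $\omega$. There is a function $Z(\epsilon)\ge1$ with $\mathbb E_\epsilon Z\le\sqrt2$ such that, for every $\epsilon$ and every $\mathsf Q$ with $\mathbb E_{\mathsf Q}\|g_\omega\|_2^2<\infty$,*

$$
\langle\epsilon,\mathbb E_{\mathsf Q}g_\omega\rangle\le2\sqrt{\mathbb E_{\mathsf Q}\|g_\omega\|_2^2\,\big(D_{\rm KL}(\mathsf Q\|\mathsf P)+\ln Z\big)} .
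$$

*Proof.* Put $u_\omega=\langle\epsilon,g_\omega\rangle/\|g_\omega\|_2$, with $0/0=0$, and let $Z=\mathbb E_{\mathsf P}e^{u_\omega^2/4}$. For a standard Gaussian $G$,

$$
\mathbb E_\epsilon e^{u_\omega^2/4}=\mathbb E_G\mathbb E_\epsilon e^{Gu_\omega/\sqrt2}\le\mathbb E_Ge^{G^2/4}=\sqrt2 .
$$

The Donsker–Varadhan inequality gives $\mathbb E_{\mathsf Q}u_\omega^2\le4(D_{\rm KL}(\mathsf Q\|\mathsf P)+\ln Z)$. Now apply Cauchy–Schwarz to $\mathbb E_{\mathsf Q}[\|g_\omega\|_2u_\omega]$. ∎

Both sides are homogeneous in $g$. We may therefore multiply $g$ by a positive number that depends on the learned model without changing $Z$.

## III. Results

We first state the general bound and evaluate it in the PM and PTM representations. We then treat equivariant models, and finally give the lower bounds.

### A. PAC-Bayes generalization bound for quantum models

A *prior* $P_j$ for layer $j$ is a probability distribution on real-linear maps from its Hermitian inputs to its Hermitian outputs. These maps need not be physical. A *sampler* for $\phi_j$ consists of a number $a>0$ and a distribution $Q$ on such maps with

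$$
\Delta_j=a\,\mathbb E_{\Lambda\sim Q}\Lambda,\qquad
\mathbb E_{\Lambda\sim Q}\|\Lambda(X)\|_1^2\le\|X\|_1^2\quad\text{for all Hermitian }X.
$$

Every sampler satisfies $\|\Delta_j(X)\|_1\le a\|X\|_1$, and hence $\eta_j\le a$. The *complexity of the layer* is

$$
c_j=\inf_{(a,Q)}a\sqrt{1+D_{\rm KL}(Q\|P_j)} .
$$

We set $c_j=0$ if $\Delta_j=0$, and use the convention $0\cdot\infty=0$.

**Theorem 3 (Layer-additive PAC-Bayes bound).** *Fix priors $P_1,\dots,P_L$, a margin $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the training set, every model $\phi$ satisfies*

$$
L_0(f_\phi)\le\hat L_\gamma(f_\phi)+\frac{C}{\sqrt N}\Big(1+\frac{\Gamma(\phi)}{\gamma}\Big)+\sqrt{\frac{\ln(1/\delta)}{2N}},
\qquad
\Gamma(\phi)=\sum_{j=1}^Lc_j\prod_{\ell>j}\eta_\ell ,
$$

*where $C\le2000$ is universal. For any fixed $\theta\ge0$, the same holds with $L_\theta$ and $\hat L_{\theta+\gamma}$ in place of $L_0$ and $\hat L_\gamma$.*

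*Proof sketch.* The output is linear in each layer. Replacing the layers by independent averages of sampled maps therefore preserves the mean output. With $m_j$ samples in layer $j$, the second moment grows by a factor $1+O(a_j^2/m_j)$ and the relative entropy grows by $O(m_j(1+D_{\rm KL}(Q_j\|P_j)))$. Optimizing the $m_j$ produces a sum over layers. The discounts come from cutting the circuit into blocks on which $p_j$ is nearly constant. Section V gives the full proof.

Suitable priors turn $c_j$ into explicit norms. These are derived in Appendix A.

**Corollary 4 (PM and PTM frameworks).** *For each layer, fix before training a set of $D_j$ positions on which $W_j$ may be nonzero. This may be the set of all positions. Let $\xi_j$ be the number of nonzero entries after training. Then Theorem 3 holds with*

$$
c_j\le3\mu_j\min\Big\{\|W_j\|_{1,1}\sqrt{\ln(eD_j)},\ \ \|W_j\|_F\sqrt{\xi_j\ln(eD_j/\xi_j)}\Big\}.
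\tag{2}
$$

*In the PTM framework, another prior gives $c_j\le3d^{(j)}_{\rm out}\|W_j\|_F$ for all channels.*

To compare with Eq. (1), take $d^{(j)}_{\rm out}=d^{(j+1)}_{\rm in}$ and let $\xi_j=D_j$ be the size of a support fixed in advance. Section III C explains why Ref. [1] has to be read this way. Put $L_{\rm eff}=\sum_j\mu_j^2p_j^2$. Equation (2) and Cauchy–Schwarz give

$$
\Gamma^2\le9L_{\rm eff}\sum_j\xi_j\|W_j\|_F^2\le\frac{13}{\xi_{\max}}\cdot\frac{L_{\rm eff}}{\beta^2}\cdot S .
\tag{3}
$$

The number $\mu_jp_j$ is at most the $j$th summand of $\beta$, so $L_{\rm eff}\le\beta^2$ always. If no layer increases the dimension, then also $\mu_jp_j\le1$, and $L_{\rm eff}\le\min\{L,\beta\}$. There are thus three gains.

- **Depth.** The factor $\beta^2$ becomes $L_{\rm eff}$, which is at most $L$ for the architectures just mentioned.
- **Sparsity.** The squared complexity drops by a further factor of order $\xi_{\max}$ for every model.
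- **Support.** The learned matrices may be dense, or have a learned support. In the PM framework on $n$ qubits, taking $D_j=16^n$ gives, for all models,

$$
\Gamma\le6\sqrt n\,\sum_{j}p_j\|W_j\|_{1,1}.
\tag{4}
$$

**Application to dynamic and noisy circuits.** Suppose each layer applies $e^{-iH}$, where $H$ may be selected by measuring an independent auxiliary system. Suppose the Pauli coefficients of every such $H$ have 1-norm at most $h$. This norm is submultiplicative, so $\|W_j\|_{1,1}\le1+e^{2h}$. If each layer ends with global depolarizing noise of strength $q$, then $\eta_j\le1-q$. Equation (4) gives

$$
\Gamma=O\big(e^{2h}\sqrt n\,\min\{L,1/q\}\big),
$$

however many Pauli terms are trained.

For layers with few parameters, counting can be better than any norm. The two methods can be combined layer by layer.

**Corollary 5 (Combining norms with counting).** *Fix a set $I$ of layers and a finite set $\mathcal N$ of tuples of channels $(\psi_j)_{j\in I}$. Define $\Gamma'$ like $\Gamma$, with all indices restricted to the complement of $I$. With probability at least $1-\delta$, every model for which some tuple in $\mathcal N$ has $\sum_{j\in I}\|\phi_j-\psi_j\|_{1\to1}\le\gamma/4$ satisfies*

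$$
L_0(f_\phi)\le\hat L_\gamma(f_\phi)+\frac{C}{\sqrt N}\Big(1+\frac{2\Gamma'}{\gamma}\Big)+\sqrt{\frac{\ln(|\mathcal N|/\delta)}{2N}} .
$$

*Proof.* Substituting the tuple changes every margin by at most $\gamma/4$. Absorb its channels into the encodings and the measurement. Apply Theorem 3 with $\theta=\gamma/4$, margin $\gamma/2$ and failure probability $\delta/|\mathcal N|$, and take a union bound over $\mathcal N$. If no trainable layer remains, use Hoeffding's inequality. ∎

Putting all layers in $I$ recovers covering bounds of the type in Refs. [2, 7]. The idea of combining a count with a norm is from Ref. [7], where the norm controls one final unitary. Here it may control any set of layers.

### B. Extension to equivariant quantum models

Symmetry enters only through the choice of priors.

**Corollary 6 (Equivariant framework).** *For equivariant models, Theorem 3 holds with $c_j\le3\sqrt{d_{\max}\Xi_j}\,\|W_j\|_{{\rm eq},F}$. With $\beta_{\rm eq}=\sum_j\prod_{\ell>j}\|W_\ell\|_{{\rm eq},1}$, it follows that*

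$$
\Gamma^2\le9\min\{L,\beta_{\rm eq}\}\,d_{\max}\,\Xi_{\max}\sum_j\|W_j\|_{{\rm eq},F}^2 .
$$

In Theorem 6 of Ref. [1], the prefactor of the last sum is $\beta_{\rm eq}^2d_{\max}^2\Xi_{\max}\ln\sum_j2^{\Xi_j}$. This is at least of order $(\beta_{\rm eq}d_{\max}\Xi_{\max})^2$, so the new prefactor is at most of the order of its square root.

### C. Matching lower bounds

The first lower bound shows that Eq. (4) has the right joint dependence on $n$, $L$, $\gamma$ and $N$. It uses neither re-uploading nor dissipation.

**Theorem 7 (Lower bound for unitary circuits).** *Let $0<\gamma\le1/2$ and $n\ge L^2/\gamma^2$. There is an encoding-first task on $n$ qubits, measured in the computational basis, with the following property. For every $N$, with probability at least $1/16$, some model with $L$ unitary layers and PM norms $\|W_j\|_{1,1}\le7$ satisfies*

$$
L_0(f_\phi)-\hat L_\gamma(f_\phi)\ge\frac1{40}\min\Big\{1,\frac{L\sqrt n}{\gamma\sqrt N}\Big\}.
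$$

*These models have $\Gamma\le42L\sqrt n$ and $\sqrt S=\Omega(4^n1.5^L)$.*

The second lower bound shows that the weights given to the individual layers are right.

**Theorem 8 (Lower bound for prescribed layer profiles).** *Fix $a_j\ge6$ and $\kappa_j\in(0,1]$ for $1\le j\le L$, and let $\Gamma_0=\sum_ja_j\prod_{\ell>j}\kappa_\ell$. For every sufficiently small $\gamma$, there are priors and a binary re-uploading task with the following property. For every $N$, with probability at least $1/16$, some model with $c_j\le3a_j$ and $\eta_j\le\kappa_j$ satisfies*

$$
L_0(f_\phi)-\hat L_\gamma(f_\phi)\ge\frac1{140}\min\Big\{1,\frac{\Gamma_0}{\gamma\sqrt N}\Big\}.
$$

*If all $\kappa_j>1/2$, the models can be taken to have fixed PTM supports of sizes $D_j$, with $\mu_j\sqrt{D_j}\|W_j\|_F\le a_j$.*

Both theorems are proved in Appendix B.

A learned support must carry some cost, as it does in Eq. (2). For $T\subseteq\{1,\dots,n\}$, let $Z_T$ be the product of the Pauli $Z$ operators on $T$, and consider the single layer

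$$
\phi_T(\rho)=\tfrac12\big(\operatorname{Tr}(\rho)\,\mathbb I+\operatorname{Tr}(Z_T\rho)\,Z\big).
$$

In the PTM framework it has $\xi_1=1$ and $\beta\|W_1\|_F=1$. These channels realize every labeling of the $n$ basis states of Hamming weight one with margin $1$. By Lemma 11 below, for $\gamma<1$ the gap can be of order $\min\{1,\sqrt{n/N}\}$. The sparsity in Eq. (1) must therefore refer to a support fixed before training.

## IV. Discussion

Theorem 3 shows that the statistical cost of a circuit accumulates additively over its layers. Contraction in a later layer discounts the cost of all earlier ones. This supports the view of Ref. [1] that dissipation helps generalization, and it weakens the amount of dissipation required. The factor $\beta$ can grow exponentially as soon as the normalized entrywise norms exceed one, whereas any uniform bound $\eta_j\le1-q$ keeps $\Gamma$ below $\max_jc_j/q$.

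The optimality proved here is a worst-case statement for given norms and contraction coefficients, in the parameter ranges of Theorems 7 and 8. Bounds that use other information, such as the data distribution [3] or the distance from a reference unitary [6], can be smaller on particular tasks. We have not optimized $C$, and its present value is too large for numerical certificates on small data sets. A natural open question is whether the product $\prod_{\ell>j}\eta_\ell$ can be replaced by the contraction coefficient of the whole circuit after layer $j$.

## V. Methods

### A. Sampling bound for a block of layers

Fix inputs $x_1,\dots,x_N$. For $0\le r\le L$, let

$$
F_r(x)=\mathcal M^x\phi_L\mathcal E_L^x\cdots\phi_{r+1}\mathcal E_{r+1}^x(\tau_r)
$$

be the output when the circuit is restarted after layer $r$. Then $F_0=f_\phi$, and $F_L$ does not depend on the model.

**Lemma 9 (Block bound).** *There is a function $Z(\epsilon)\ge1$, independent of the model, with $\mathbb E_\epsilon Z\le\sqrt2$ and the following property. For every $\epsilon$, every model, and all $0\le r<t\le L$ such that $p_t>0$ and $\eta_j\ge1/2$ for $r<j<t$,*

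$$
\langle\epsilon,F_r-F_t\rangle\le2\sqrt{eN(6+\ln Z)}\;p_t\Big(4\sum_{\ell>t}\frac{c_\ell}{\eta_\ell}+6\sum_{r<j\le t}c_j\Big).
$$

*Proof.* **The prior.** We draw a description $\omega$ in three steps.

1. Draw a pair $0\le r<t\le L$ with probability proportional to $2^{-(L-r+1)}$. These weights sum to at most $\sum_{k\ge1}k2^{-k-1}=1$, so each probability is at least its weight.
2. For each $j>r$, independently draw an integer $m_j\ge1$ with probability $2^{-m_j}$.
3. For each $j>r$, draw $m_j$ independent maps from $P_j'=\frac12P_j+\frac12\delta_{\phi_{\rm DEP}}$.

Let $S_j$ be the average of the maps drawn for layer $j$. For $j\ge t$, follow this average by the projection $X\mapsto X-\operatorname{Tr}(X)\tau_j$, which at most doubles the trace norm. Define

$$
g_\omega(x)=\mathcal M^xS_L\mathcal E_L^x\cdots S_{r+1}\mathcal E_{r+1}^x(\tau_r).
$$

Let $\mathsf P$ be the law of $\omega$, and take $Z$ from Lemma 2. Nothing so far depends on the model.

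**The posterior.** Fix a model and a pair $r<t$ as in the statement. If $\Delta_t=0$, then $F_r=F_t$ and there is nothing to prove. Otherwise $\Delta_j\ne0$ for all $j>r$, and we may assume that these layers have finite $c_j$. Choose samplers $(a_j,Q_j)$ for them with $h_j=1+D_{\rm KL}(Q_j\|P_j)<\infty$.

The state entering $\phi_t$ has trace one, so subtracting $\tau_t$ from the output replaces $\phi_t$ by $\Delta_t$. All later layers then act on traceless operators. Hence

$$
F_r(x)-F_t(x)=\mathcal M^xT_L\mathcal E_L^x\cdots T_{r+1}\mathcal E_{r+1}^x(\tau_r),
\tag{5}
$$

with $T_j$ as in the following table. The table also defines the other quantities we need.

| layer | $T_j$ | $Q_j'$ | $\hat T_j$ | $\kappa_j$ | $s_j$ |
|---|---|---|---|---|---|
| $j>t$ | $\Delta_j$ | $Q_j$ | $a_jS_j$ | $\eta_j$ | $2a_j$ |
| $j=t$ | $\Delta_t$ | $Q_t$ | $a_tS_t$ | $\min\{2,a_t\}$ | $2a_t$ |
| $r<j<t$ | $\phi_j$ | $(\delta_{\phi_{\rm DEP}}+a_jQ_j)/(1+a_j)$ | $(1+a_j)S_j$ | $1$ | $1+a_j$ |

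Put $u_j=s_j/\kappa_j\ge1$ and

$$
A=\sum_{j>r}u_j\sqrt{h_j},\qquad m_j=\big\lceil Au_j/\sqrt{h_j}\,\big\rceil .
$$

Since $Au_j/\sqrt{h_j}\ge u_j^2\ge1$, rounding up costs at most a factor of two. Therefore

$$
\sum_{j>r}\frac{u_j^2}{m_j}\le1,\qquad\sum_{j>r}m_jh_j\le2A^2 .
\tag{6}
$$

The posterior $\mathsf Q$ fixes $r$, $t$ and these $m_j$, and draws all maps independently from the $Q_j'$. Then $\mathbb E\hat T_j=T_j$. Let $\hat F$ be the right side of Eq. (5) with each $T_j$ replaced by $\hat T_j$. It is a deterministic positive multiple of $g_\omega$, and independence gives $\mathbb E_{\mathsf Q}\hat F=F_r-F_t$.

**Relative entropy.** Convexity gives $D_{\rm KL}(Q_j'\|P_j')\le\ln2+h_j-1$. Using $L-r+1\le2\sum_jm_j$, $4\ln2<3$ and Eq. (6), we obtain

$$
D_{\rm KL}(\mathsf Q\|\mathsf P)\le(L-r+1)\ln2+\sum_{j>r}m_j(2\ln2+h_j-1)\le3\sum_{j>r}m_jh_j\le6A^2 .
\tag{7}
$$

**Second moment.** Fix $x$. For $r\le j\le L$, define the positive semidefinite quadratic form

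$$
\nu_j(X)=\mathbb E\,\|\mathcal M^x\hat T_L\mathcal E_L^x\cdots\hat T_{j+1}\mathcal E_{j+1}^x(X)\|_2^2 .
$$

Let $V_j$ be the space of Hermitian operators after layer $j$, restricted to the traceless ones if $j\ge t$. We claim that

$$
\nu_j(X)\le\|X\|_1^2\prod_{\ell>j}\big(\kappa_\ell^2+s_\ell^2/m_\ell\big)\qquad(X\in V_j).
\tag{8}
$$

This holds for $j=L$. Assume it for some $j>r$, and let $X\in V_{j-1}$. The operator $\hat T_j\mathcal E_j^x(X)$ is the average of $m_j$ independent copies of a random $Y\in V_j$. In each row of the table,

$$
\|\mathbb EY\|_1=\|T_j\mathcal E_j^x(X)\|_1\le\kappa_j\|X\|_1,\qquad\mathbb E\|Y\|_1^2\le s_j^2\|X\|_1^2 .
$$

For $j>t$, the first inequality uses that $X$ is traceless. The form $\nu_j$ is quadratic and the later layers are sampled independently, so

$$
\nu_{j-1}(X)=\Big(1-\frac1{m_j}\Big)\nu_j(\mathbb EY)+\frac1{m_j}\mathbb E\,\nu_j(Y).
$$

This proves Eq. (8) for $j-1$. Take $j=r$ and $X=\tau_r$, use Eq. (6), and sum over the inputs. Since $\prod_{j>r}\kappa_j=p_t\kappa_t$, we get

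$$
\mathbb E_{\mathsf Q}\|\hat F\|_2^2\le N(p_t\kappa_t)^2\prod_{j>r}(1+u_j^2/m_j)\le eN(p_t\kappa_t)^2 .
\tag{9}
$$

**Conclusion.** Lemma 2, Eqs. (7) and (9), and $A\ge1$ give

$$
\langle\epsilon,F_r-F_t\rangle\le2\sqrt{eN(6+\ln Z)}\;p_t\kappa_tA .
$$

For $r<j<t$ we have $a_j\ge\eta_j\ge1/2$, so $1+a_j\le3a_j$. Together with $\kappa_t\le2$, this yields

$$
\kappa_tA\le4\sum_{\ell>t}\frac{a_\ell\sqrt{h_\ell}}{\eta_\ell}+2a_t\sqrt{h_t}+6\sum_{r<j<t}a_j\sqrt{h_j}.
$$

Taking the infimum over the samplers proves the lemma. ∎

### B. Proof of Theorem 3

Fix a model with $\Gamma(\phi)<\infty$. We choose indices $L=t_1>t_2>\dots>t_{R+1}=0$ recursively. Given $t_i\ge1$, let $t_{i+1}$ be the smallest $r\in\{0,\dots,t_i-1\}$ with $p_r\ge p_{t_i}/2$. If there is no such $r$, let $t_{i+1}=t_i-1$.

A block with $p_{t_i}=0$ has $F_{t_{i+1}}=F_{t_i}$, because some later layer annihilates traceless operators. We discard such blocks. Since $p_j$ is nondecreasing in $j$, the remaining blocks have two properties.

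First, if $t_{i+1}<j<t_i$, then $p_{t_i}/2\le p_{j-1}\le p_j\le p_{t_i}$. Thus $\eta_j=p_{j-1}/p_j\ge1/2$, so Lemma 9 applies to the block. Moreover $p_{t_i}\le2p_j$ for all $t_{i+1}<j\le t_i$.

Second, every $r<t_{i+1}$ has $p_r<p_{t_i}/2$. The sequence $p_{t_i}$ therefore halves at least every two steps, and

$$
\sum_{i\le R:\ t_i<\ell}p_{t_i}\le4p_{\ell-1}=4\eta_\ell p_\ell .
$$

Now sum Lemma 9 over the blocks. By the second property, the terms with $\ell>t$ contribute at most $16\Gamma$. By the first, the other terms contribute at most $12\Gamma$. Hence, for all models simultaneously,

$$
\langle\epsilon,f_\phi-F_L\rangle\le56\sqrt{eN(6+\ln Z)}\;\Gamma(\phi).
$$

We have $\mathbb E_\epsilon\langle\epsilon,F_L\rangle=0$, so Jensen's inequality gives

$$
\mathbb E_\epsilon\sup_{\Gamma(\phi)\le B}\langle\epsilon,f_\phi\rangle\le56\sqrt{e(6+\tfrac12\ln2)}\;B\sqrt N\le233\,B\sqrt N .
$$

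The suprema in Lemma 1 are measurable here, because $f_\phi$ is continuous in the finite-dimensional parameter $\phi$.

For each integer $k\ge0$, apply Lemma 1 with $B=2^k\gamma$ and failure probability $2^{-k-1}\delta$. Since $\sqrt{(k+1)(\ln2)/2}\le2^k$, the gap on the $k$th class is at most

$$
\frac{933\cdot2^k}{\sqrt N}+\sqrt{\frac{\ln(1/\delta)}{2N}} .
$$

These bounds hold together with probability at least $1-\delta$. Each model lies in a class with $2^k\le\max\{1,2\Gamma/\gamma\}$. This proves the theorem with $C=1866$. ∎

## Appendix A: Priors for the channel parameterizations

One template covers all three representations.

**Lemma 10 (Dictionary priors).** *Let $(G_b)$ be finitely many fixed complex-linear maps with $\|G_b(X)\|_1\le\|X\|_1$. Let $\pi$ be a strictly positive probability vector on their indices. There is a prior such that, whenever $\Delta_j=\sum_bw_bG_b\neq0$,*

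$$
c_j^2\le9\|w\|_1^2\ln\frac{eH}{\|w\|_1^2}\le9H,\qquad H=\sum_b\frac{|w_b|^2}{\pi_b}.
$$

*Proof.* For $\zeta\in\{\pm1,\pm i\}$, let $\Lambda_{b,\zeta}(X)$ be the Hermitian part of $\zeta G_b(X)$. This map is a trace-norm contraction. The prior draws $b\sim\pi$ and a uniform $\zeta$.

The posterior draws $b$ with probability $q_b=|w_b|/\|w\|_1$. It then draws $\zeta$ with mean $w_b/(\sqrt2|w_b|)$, which lies in the convex hull of $\{\pm1,\pm i\}$. Since $\Delta_j$ preserves Hermiticity, this is a sampler with $a=\sqrt2\|w\|_1$. Its relative entropy is at most $\ln4+D_{\rm KL}(q\|\pi)$. Jensen's inequality gives $D_{\rm KL}(q\|\pi)\le\ln(H/\|w\|_1^2)$. The claims follow from $2(1+\ln4)\le9$ and $\ln(ez)\le z$. ∎

**Proof of Corollary 4.** Use the maps $X\mapsto\sigma_AX\sigma_B$ in the PM case and $X\mapsto\operatorname{Tr}(\sigma_BX)\sigma_A/d_{\rm out}^{(j)}$ in the PTM case. Let $\pi$ be uniform on the allowed positions. Then $w=\mu_jW_j$ and $H=D_j\|w\|_2^2$.

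The first bound in Eq. (2) follows from $\|w\|_1\ge\|w\|_2$. The second follows from $\|w\|_1^2\le\xi_j\|w\|_2^2\le H$, because $y\ln(eH/y)$ is increasing on $(0,H]$.

For the last assertion, put $d=d^{(j)}_{\rm out}$ and $R=\|W_j\|_F>0$. Symmetrized matrix units form an orthonormal Hermitian basis $E_1,\dots,E_{d^2}$ with $\|E_b\|_1\le\sqrt2$. Write $\Delta_j(X)=\sum_b\operatorname{Tr}(A_bX)E_b$ with $A_b$ Hermitian. The matrix $W_j$ represents $\Delta_j$ in orthonormal bases, so $\sum_b\|A_b\|_F^2=R^2$.

Let $\Lambda(X)=\frac12\operatorname{Tr}(GX)E_b$ with $b$ uniform. Under the prior, $G$ is a standard Gaussian vector in the space of Hermitian matrices. Under the posterior, its mean is shifted to $(d/R)A_b$. The relative entropy is at most $1/2$, and

$$
\mathbb E\Lambda=\frac{\Delta_j}{2dR},\qquad\mathbb E\|\Lambda(X)\|_1^2\le\tfrac12\mathbb E\,[\operatorname{Tr}(GX)]^2\le\|X\|_F^2\le\|X\|_1^2 .
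$$

Thus $c_j\le\sqrt6\,dR$. ∎

**Proof of Corollary 6.** Use the maps whose Choi operators are $d_\lambda^{-1}\mathbb I_{d_\lambda}\otimes|u\rangle\langle v|$ in block $\lambda$ and zero elsewhere. These operators have trace norm one, and the coefficients of $\Delta_j$ are $d_\lambda W_{j,\lambda}(u,v)$. Take $\pi_{\lambda,u,v}$ proportional to $d_\lambda$. Then

$$
H=\Big(\sum_\lambda d_\lambda m_{j,\lambda}^2\Big)\|W_j\|_{{\rm eq},F}^2\le d_{\max}\Xi_j\|W_j\|_{{\rm eq},F}^2 .
$$

Apply Lemma 10. The bound on $\Gamma^2$ follows from Cauchy–Schwarz and $\sum_jp_j^2\le\min\{L,\beta_{\rm eq}\}$. ∎

## Appendix B: Lower bounds

### B.1 From shattering to a generalization gap

We use the standard random-label argument.

**Lemma 11.** *Let $x_1,\dots,x_M$ be inputs, each with two distinct labels $y_i^\pm$. Suppose that for every $\epsilon\in\{\pm1\}^M$, some model in a class has margin greater than $\gamma$ on all $(x_i,y_i^{\epsilon_i})$. Draw the data uniformly from the $2M$ labeled inputs. With probability at least $1/16$, one of these models has $L_0-\hat L_\gamma\ge\frac18\min\{1,\sqrt{M/N}\}$.*

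*Proof.* Let $B_i$ be the number of occurrences of $(x_i,y_i^+)$ minus that of $(x_i,y_i^-)$. Choose $\epsilon$ with $\epsilon_iB_i=|B_i|$. The corresponding model has $L_0=1/2$ and gap $G=\sum_i|B_i|/(2N)$.

Put $\nu=N/M$ and $s=\min\{1,\nu^{-1/2}\}$. We have $\mathbb EB_i^2=\nu$ and $\mathbb EB_i^4\le\nu+3\nu^2$. Hölder's inequality gives

$$
\mathbb E|B_i|\ge\frac{(\mathbb EB_i^2)^{3/2}}{(\mathbb EB_i^4)^{1/2}}\ge\tfrac12\min\{\nu,\sqrt\nu\},
\tag{10}
$$

so $\mathbb EG\ge s/4$. Cauchy–Schwarz and $G\le1/2$ give $\mathbb EG^2\le s^2/4$. By the Paley–Zygmund inequality, $G\ge s/8$ with probability at least $1/16$. ∎

### B.2 Proof of Theorem 7

The construction combines the majority encoding used in random access codes [18] with the coherent accumulation of phase used in metrology [19].

Let $m$ be the largest odd integer not exceeding $L^2/(4\gamma^2)$, and put $r=n-1-m$. Then $m\ge L^2/(12\gamma^2)$ and $r\ge n/2$. The inputs are the $M=mr$ pairs $(u,i)$ with $1\le u\le m$ and $1\le i\le r$. Encode them as $|+\rangle|e_u\rangle|e_i\rangle$ on $1+m+r$ qubits, where $e_u$ is the bit string with a single one at position $u$.

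For $g\in\{\pm1\}^m$ and $s\in\{\pm1\}^r$, let $Z_{g,s}$ be the Pauli string with $Z$ at the positions of the minus signs. Its eigenvalue on $|e_u\rangle|e_i\rangle$ is $g_us_i$. Given signs $\epsilon_{ui}$, define

$$
s_i(g)=\operatorname{sign}\sum_vg_v\epsilon_{vi},\qquad
b=\frac1m\mathbb E_g\Big|\sum_vg_v\Big|,\qquad
H=\frac1b\,\mathbb E_gZ_{g,s(g)},
$$

with $g$ uniform. By symmetry, $\mathbb E_g[g_us_i(g)]=b\,\epsilon_{ui}$. So $H$ has eigenvalue $\epsilon_{ui}$ on $|e_u\rangle|e_i\rangle$. The moment inequality used in Eq. (10) gives $b\ge1/\sqrt{3m}$. The Pauli coefficients of $H$ therefore have 1-norm at most $\sqrt{3m}\le\sqrt3L/(2\gamma)$.

Let every layer apply $U=\exp(i\gamma\,Y\otimes H/L)$. By submultiplicativity, the Pauli coefficients of $U$ have 1-norm at most $e^{\sqrt3/2}$. Its process matrix $\chi$ then has $\|\chi\|_{1,1}\le e^{\sqrt3}$, and $W_j=\chi-\mathbb I/4^n$ has $\|W_j\|_{1,1}<7$.

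On input $(u,i)$, the circuit applies $e^{i\gamma\epsilon_{ui}Y}$ to the first qubit. Only the outcomes $y^+=(0,e_u,e_i)$ and $y^-=(1,e_u,e_i)$ occur. Their probabilities differ by $\epsilon_{ui}\sin2\gamma$, and $\sin2\gamma>\gamma$. Lemma 11 with $M\ge nL^2/(24\gamma^2)$ gives the stated gap, and Eq. (4) gives the bound on $\Gamma$.

Finally, $U$ contains at most $2^n$ Pauli strings. Thus $W_j$ has at least $4^n-2^n$ diagonal entries equal to $-4^{-n}$. Its trace is zero, so $\|W_j\|_{1,1}\ge2(1-2^{-n})\ge3/2$. Also $\|W_j\|_F^2=1-4^{-n}$. Substituting into Eq. (1) gives $\sqrt S=\Omega(4^n1.5^L)$. ∎

### B.3 Proof of Theorem 8

Let $M$ be the largest power of two not exceeding $\Gamma_0^2/(144\gamma^2)$. Put

$$
\alpha_j=\frac{a_j}{6\sqrt M},\qquad\lambda_j=\kappa_j-\alpha_j .
$$

We take $\gamma$ small, so that $M$ is large and every $\lambda_j>0$. Implicit constants in this proof may depend on the fixed numbers $L$, $a_j$ and $\kappa_j$, but not on the labeling.

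**The circuit.** There is one signal qubit, initially in the state $|+\rangle$, and there are two registers of dimension $M$. The input $x$ is a basis label of the first register. Every encoding resets the registers to $|x\rangle|0\rangle$.

Fix a labeling $\epsilon(x)\in\{\pm1\}$. Layer $j$ measures both registers, with outcome $(x,z)$. It then transforms the Bloch vector of the signal qubit by

$$
(u,v,w)\mapsto h(z)\,(u'\cos\alpha_j,\ v',\ w'\cos\alpha_j)+\epsilon(x)\sin\alpha_j\,(-w',\ 0,\ u').
\tag{11}
$$

Here $(u',v',w')=(\lambda_j^2u+1-\lambda_j^2,\ \lambda_jv,\ \lambda_jw)$ is the result of amplitude damping toward $|+\rangle$. We take $h\equiv1$ for the first assertion of the theorem and $h(z)=\mathbf 1[z=0]$ for the second. Layers $j<L$ output maximally mixed registers. Layer $L$ discards the registers, and the signal qubit is measured in the computational basis.

When $h(z)=1$, Eq. (11) is amplitude damping followed by a rotation. When $h(z)=0$, it is within $O(\alpha_j)$ of the depolarizing qubit channel, whose Choi operator is positive definite. For large $M$ it is therefore a channel in both cases.

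**Contraction.** The coefficient $\eta_j$ is half the diameter of the set of output Bloch vectors. The image of amplitude damping is an ellipsoid of diameter $2\lambda_j$ inside the unit ball. If $h\equiv1$, all outputs lie within $\alpha_j$ of this ellipsoid, so $\eta_j\le\lambda_j+\alpha_j=\kappa_j$.

In the second case, the outputs lie within $\alpha_j$ of the convex hull of the ellipsoid and the origin. This hull has diameter at most $\max\{2\lambda_j,1\}$, which equals $2\lambda_j$ for large $M$ because $\kappa_j>1/2$. So again $\eta_j\le\kappa_j$.

**Norms.** For $A\ne0$, the entry $\mu_jW_j(A,B)$ is the coefficient of $\sigma_B$ in $\phi_j^\dagger(\sigma_A)$. The row $A=0$ vanishes.

As an affine map of $(u,v,w)$, the first term of Eq. (11) has four coefficients, whose squares sum to at most $3$. The second has three coefficients, in other positions, whose squares sum to at most $2\alpha_j^2$. The entries of $\mu_jW_j$ are these coefficients multiplied by the Walsh coefficients of $h$ and of $\epsilon$, respectively. The $M$ Walsh coefficients of $\epsilon$ have squares summing to one.

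If $h\equiv1$, the two terms occupy $4$ and $3M$ fixed positions. Give these positions the weights $1/8$ and $1/(6M)$, respectively, in Lemma 10. Then $H\le24+12M\alpha_j^2=24+a_j^2/3\le a_j^2$, so $c_j\le3a_j$.

If $h(z)=\mathbf 1[z=0]$, then $h$ has $M$ Walsh coefficients, all equal to $1/M$. The support lies in a fixed set of size $D_j=7M$, and

$$
\mu_j^2D_j\|W_j\|_F^2\le7M\Big(\frac3M+2\alpha_j^2\Big)=21+\frac{7a_j^2}{18}\le a_j^2 .
$$

Lemma 10 with uniform weights again gives $c_j\le3a_j$.

**Margin.** On encoded inputs, $z=0$. Induction in Eq. (11) shows that the Bloch coordinates after layer $j$ satisfy

$$
u_j=1-O(1/M),\qquad w_j=\kappa_jw_{j-1}+\epsilon(x)\alpha_j+O(1/M),\qquad w_0=0 .
$$

The margin on the label selected by $\epsilon(x)$ is therefore

$$
\epsilon(x)\,w_L=\frac{\Gamma_0}{6\sqrt M}+O(1/M)\ge2\gamma-O(\gamma^2)>\gamma .
$$

Lemma 11 with $M\ge\Gamma_0^2/(288\gamma^2)$ completes the proof. ∎
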